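# Common Random Numbers Can Hurt Greedy Procedures in Large-Scale Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy procedures can select the best of $k$ independently simulated alternatives with a budget linear in $k$, and common random numbers (CRN) have been expected to improve them further. We show that CRN can do the opposite. We consider normal outputs with common variance $\sigma^2$ and common correlation $\rho<1$, where $g$ tied best alternatives exceed all others by $\gamma$. We derive the exact limit of the probability of correct selection (PCS) as $k\to\infty$. In this limit, CRN multiply the budget that the explore-first greedy procedure needs for a PCS near one by $1+(g-1)\rho$, rather than by the usual $1-\rho$. With a unique best alternative and $\gamma/\sigma\to0$, the greedy procedure needs $(\sigma/\gamma)^{a(\rho)+o(1)}$ observations per alternative to approach its largest attainable PCS. The exponent is given by an entropy rate of the three-dimensional Bessel process. It satisfies $1+2\rho/\pi\le a(\rho)\le1+\rho$ and increases strictly from $1$ to $2$. For every $\rho\in(0,1)$ there are configurations in which CRN lower the limiting PCS from nearly one to nearly zero, whatever linear budget is used. Last, we show that subtracting a small reference sample recovers the full variance reduction.

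## 1. Introduction

Ranking and selection (R&S) uses simulation to find the alternative with the largest mean. Classical procedures, from Bechhofer (1954) to Kim and Nelson (2001), were designed for a modest number $k$ of alternatives. When $k$ is large, the first requirement is *sample optimality*: a budget $B=ck$ should keep the probability of correct selection (PCS) away from zero. Median elimination (Even-Dar et al. 2006) and knockout tournaments (Zhong and Hong 2022, Hong et al. 2022) achieve linear budgets by repeated halving.

Li et al. (2023) discovered a simpler route. The greedy procedure, which always samples the alternative with the largest sample mean, is sample optimal. So is the explore-first greedy (EFG) procedure, which begins with $n_0$ observations of each alternative. They found the exact limiting PCS of both under the slippage configuration by treating the running average of the best alternative as a boundary. Li et al. (2025) extended this approach to upper-confidence-bound algorithms and to outputs with bounded variances. Both papers assume that the alternatives are simulated independently.

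In practice, alternatives are often simulated with common random numbers (CRN), which can reduce the cost of R&S considerably (Nelson and Matejcik 1995, Chick and Inoue 2001). CRN may backfire when they induce negative correlation (Wright and Ramsay 1979). A common positive correlation $\rho$, however, is the ideal case, because it multiplies the variance of every paired difference by $1-\rho$. Li et al. (2023) list CRN as a topic for future work and anticipate a gain from using them in the exploration phase.

We ask a question that, to our knowledge, has not been raised: *can CRN harm a greedy procedure even in this ideal case, and by how much?*

They can, because greedy procedures compare averages of different lengths, from which the common noise does not cancel. Two effects result. First, an unlucky common stream can remove all the best alternatives together. Second, the best alternative tends to survive when the common stream is lucky. The inferior alternatives are then lucky too, and they take longer to dismiss.

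Our contributions are as follows. Unless stated otherwise, they concern equicorrelated normal outputs with $g$ tied best alternatives at a gap $\gamma$, and the limit $k\to\infty$ is taken first.

- We find the exact limiting PCS under CRN (Theorem 1). Its supremum over linear budgets does not depend on $\rho<1$ when $g=1$. It is strictly lower than under independence when $g\ge2$ and $\rho>0$.
- We show that CRN multiply the budget for a PCS near one by $1+(g-1)\rho$. Confining them to the exploration phase does no better (Theorem 2).
- For $g=1$ and small gaps, we show that CRN change the *order* of the greedy procedure's critical budget from $\sigma/\gamma$ to $(\sigma/\gamma)^{a(\rho)+o(1)}$ per alternative, and we identify $a(\rho)$ (Theorem 3). As $\rho\to1$, the exponent approaches $2$, the worst value that any correlation matrix can produce.
- We give a centered EFG procedure that recovers the variance factor $1-\rho$ without knowing $\rho$ (Theorem 4).

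These results have limitations. The correlation is fixed while $k$ grows, so they do not exclude a gain for moderate $k$ and $\rho$ very close to one. In the regime of Theorem 3 the attainable PCS is itself small, whereas Theorem 2 and Corollary 2 concern large values of the PCS. We have bounds for $a(\rho)$ but no closed form, and we report no numerical experiments.

Three remarks on related work are in order. First, the boundary-crossing argument is due to Li et al. (2023), and Theorem 1 applies it conditionally on the common stream. Greedy rules have also been studied for cumulative regret (Bayati et al. 2020, Zhou et al. 2026), which is a different objective.

Second, the closest probabilistic work is that of Mallein and Miłoś (2018). They show that the probability of a Brownian motion staying above a *typical* independent Brownian wall decays with an exponent larger than $1/2$. That phenomenon underlies Corollary 2. Theorem 3 needs a different exponent, for a wall that another path is known to have survived.

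Third, our concentration argument is in the spirit of Bobkov and Madiman (2011), who showed that information content concentrates under log-concave laws.

Section 2 states the problem, and Section 3 derives the limiting PCS. Sections 4 and 5 quantify the two effects. Section 6 presents the remedy, and Section 7 concludes. The proofs are in the e-companion.

## 2. Problem Statement

### 2.1. Common Random Numbers

The $n$th observation of alternative $i$ is
$$X_{i,n}=\mu_i+\sigma\big(\sqrt\rho\,W_n+\sqrt{1-\rho}\,Z_{i,n}\big),\tag{2.1}$$
where all $W_n$ and $Z_{i,n}$ are independent standard normal variables. Thus the $n$th replication of every alternative uses the same $W_n$.

We call (2.1) *full CRN*. Under *exploration-only CRN*, (2.1) holds for $n\le n_0$, and $X_{i,n}=\mu_i+\sigma Z_{i,n}$ afterwards. In both designs, each alternative on its own yields independent $N(\mu_i,\sigma^2)$ observations. A bar denotes a running average, as in $\bar X_i(n)=n^{-1}\sum_{j\le n}X_{i,j}$.

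The following assumption is in force throughout.

**Assumption 1.** The means are $\mu_1=\dots=\mu_g=\gamma>0$ and $\mu_i=0$ for $i>g$. The parameters $g\ge1$, $\gamma$, $\sigma>0$ and $\rho\in[0,1)$ do not depend on $k$.

A selection is correct if it belongs to $\{1,\dots,g\}$. For $g=1$ this is the slippage configuration. The level $0$ is only a normalization, and the procedures do not use it.

### 2.2. The Greedy Procedures

**Procedure 1 (EFG; Li et al. 2023).**

1. Take $n_0$ observations from each alternative.
2. Until $B$ observations have been taken in total, take the next observation from the *leader*, the alternative with the largest sample mean.
3. Select the leader.

The greedy procedure is the case $n_0=1$. We always take $B=\lfloor ck\rfloor$ with $c>n_0$.

## 3. A Conditional Boundary-Crossing Perspective

### 3.1. Preliminaries on the Running Average

Define the boundary and the boundary-crossing times by
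$$M_i=\min_{n\ge n_0}\bar X_i(n),\qquad M=\max_{i\le g}M_i,\qquad N_i(x)=\inf\{n\ge n_0:\bar X_i(n)<x\}.$$
A centered normal random walk is negative infinitely often, and its average tends to zero. Hence, almost surely, $M_i<\mu_i$ and the minimum is attained.

For a standard normal running average $\bar Z$, let
$$p(y)=\Pr\{\sqrt{n_0}\,\bar Z(n)>-y\text{ for all }n\ge n_0\},\qquad \delta=\gamma\sqrt{n_0}/\sigma .$$
Then $\Pr\{M_1>0\}=p(\delta)$ for every $\rho$. The following estimates concern a single alternative.

**Lemma 1.** *There is an absolute constant $\kappa\ge1$ such that, for all $n_0\ge1$, $y\in(0,1]$, $\varepsilon\in(0,1/2]$ and $i>g$,*
$$\frac y2\le p(y)\le\kappa y,\qquad p\big((1-\varepsilon)y\big)\ge(4\kappa)^{-2\varepsilon}p(y),\qquad \mathrm E\,N_i\!\left(\frac{\sigma y}{\sqrt{n_0}}\right)\le\frac{\kappa n_0}{y}.$$

### 3.2. The Limiting PCS

Given the common stream $W=(W_1,W_2,\dots)$, the inferior alternatives are independent and identically distributed. The average cost of pushing them below a level $x$ is therefore
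$$C_W(x)=\mathrm E[N_{g+1}(x)\mid W]\in[n_0,\infty].$$
Under independence this function is deterministic. Under CRN it is random, and it is dependent on the boundary $M$.

**Theorem 1.** *Under full or exploration-only CRN, for every $n_0\ge1$ and $c>n_0$, the EFG procedure satisfies*
$$\lim_{k\to\infty}\mathrm{PCS}=P_\rho(n_0,c):=\Pr\{C_W(M)<c\}.$$

For $\rho=0$ and $g=1$, this recovers the tight bound of Li et al. (2023). We call $P_\rho(n_0,\infty)=\sup_cP_\rho(n_0,c)$ the *ceiling*, and we write $q(W)=\Pr\{M_1>0\mid W\}$.

**Corollary 1.** *Under either design,*
$$P_\rho(n_0,\infty)=\Pr\{M>0\}=1-\mathrm E\big[(1-q(W))^g\big].$$
*If $g=1$, the ceiling equals $p(\delta)$ for every $\rho\in[0,1)$. If $g\ge2$ and $\rho>0$, it is strictly smaller than its value $1-(1-p(\delta))^g$ under independence.*

To see why, suppose that the common stream drags the best alternatives below the inferior mean. It drags down most inferior alternatives as well. A positive fraction of them, however, have enough individual luck to stay ahead forever, and the best alternatives are never revisited.

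## 4. The Budget for a PCS Near One

We now let the user choose $n_0$ optimally. The budget per alternative needed for an error probability $\alpha$ is
$$c_\rho(\alpha)=\inf\{c:P_\rho(n_0,c)\ge1-\alpha\text{ for some }n_0<c\}.$$

**Theorem 2.** *Under full CRN,*
$$\lim_{\alpha\to0}\frac{c_\rho(\alpha)}{\log(1/\alpha)}=\frac{2\sigma^2}{g\gamma^2}\,\big(1+(g-1)\rho\big).$$
*Under exploration-only CRN, the limit inferior is at least this value.*

Under independence, $g$ best alternatives provide $g$ separate chances to survive, which divides the budget by $g$. CRN make them fail together. With two best alternatives and $\rho=0.8$, for example, CRN reduce the variance of paired differences by 80%, yet they increase the asymptotic budget of the EFG procedure by 80%.

## 5. The Critical Budget for Small Gaps

When $g=1$, the results so far say only that CRN bring no gain in the ceiling or in the budget for a PCS near one. We now show that they make the ceiling much more expensive to reach when $\delta$ is small. Sections 5.1–5.3 assume full CRN.

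### 5.1. The Exponent

A best alternative that survives a small gap behaves like a Brownian motion conditioned to stay positive. That process is the three-dimensional Bessel process $R$, started at $0$. The common stream then behaves like
$$Y_\rho(t)=\sqrt\rho\,R(t)+\sqrt{1-\rho}\,b(t),$$
where $b$ is an independent standard Brownian motion. For $\rho\in[0,1]$ and $T\ge1$, let $D_\rho(T)$ be the relative entropy of the law of $(Y_\rho(t))_{1\le t\le T}$ with respect to that of $(b(t))_{1\le t\le T}$.

**Proposition 1.** *The limit*
$$a(\rho)=1+2\lim_{T\to\infty}\frac{D_\rho(T)}{\log T}$$
*exists and satisfies $1+2\rho/\pi\le a(\rho)\le1+\rho$. It is strictly increasing in $\rho$, and $a(\rho)\to2$ as $\rho\to1$.*

### 5.2. The Phase Transition

**Theorem 3.** *Let $g=1$, and fix $\rho\in[0,1)$ and $s>0$. Under full CRN, as $\delta=\gamma\sqrt{n_0}/\sigma\to0$,*
$$\frac{P_\rho(n_0,\;n_0\delta^{-s})}{P_\rho(n_0,\infty)}\longrightarrow\begin{cases}0,&s<a(\rho),\\[2pt]1,&s>a(\rho),\end{cases}$$
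*uniformly in $n_0\ge1$.*

The denominator does not depend on $\rho$, and $a(0)=1$. So for $1<s<a(\rho)$, independent sampling essentially attains the ceiling, while CRN attain a vanishing fraction of it with the same budget.

The proof is organized around the likelihood ratio
$$L=q(W)/p(\delta),$$
which is the density of the common stream given the survival event $A=\{M_1>0\}$. It has two arguments.

**Argument 1.** *Given $A$, the cost $C_W(M)/n_0$ equals $L/\delta$ up to a factor $\delta^{o(1)}$.*

Under independence, an inferior alternative stays above the boundary for about $n_0/\delta^2$ observations with probability of order $\delta$. Its expected cost is thus of order $n_0/\delta$. Over that horizon the gap is barely detectable. A common stream that makes the best alternative $L$ times more likely to survive therefore does nearly the same for every inferior alternative.

**Argument 2.** *Given $A$, the ratio $L$ grows as a power of $1/\delta$.*

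Survival requires luck at every time scale between $n_0$ and $n_0/\delta^2$, and the common stream supplies a share of it at each scale. The next lemma makes this precise and is the main technical step of the paper.

**Lemma 2.** *Under full CRN, as $\delta\to0$,*
$$\frac{\log L}{\log(1/\delta)}\to a(\rho)-1$$
*in probability under $\Pr\{\cdot\mid A\}$, uniformly in $n_0$.*

### 5.3. From a PCS Near One to a PCS Near Zero

Lemma 2 implies that survival is concentrated on rare common streams. Many best alternatives then offer little protection.

**Corollary 2.** *For every $\rho\in(0,1)$, $n_0\ge1$ and $\varepsilon>0$, there exist $\gamma$, $g$ and $c$ such that $P_0(n_0,c)\ge1-\varepsilon$, while $P_\rho(n_0,\infty)\le\varepsilon$ under full CRN.*

### 5.4. General Correlation Matrices

Two of our conclusions do not depend on equal correlations.

**Proposition 2.** *Let $g=1$. In place of (2.1), suppose that the vectors $(X_{1,n},\dots,X_{k,n})$, $n\ge1$, are independent and normal with covariance $\sigma^2\Sigma_k$, where $\Sigma_k$ is any correlation matrix.*

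*(a) If $\delta\le1$ and $\varepsilon\in(0,1/2]$, then*
$$\liminf_{k\to\infty}\mathrm{PCS}\ge p(\delta)\left[(4\kappa)^{-2\varepsilon}-\frac{2\kappa n_0}{\varepsilon\delta^2c}\right].$$

*(b) If the eigenvalues of $\Sigma_k$ are bounded away from zero uniformly in $k$, then $\limsup_{k\to\infty}\mathrm{PCS}\le p(\delta)$ for every $c>n_0$.*

By part (a), a budget with $c\delta^2/n_0\to\infty$ suffices to approach $p(\delta)$ under any correlation structure. The exponent $2$ that strong CRN approach is therefore the worst possible. By part (b), no uniformly nondegenerate correlation structure raises the ceiling.

## 6. The Centered Explore-First Greedy Procedure

The remedy is to subtract an estimate of the common stream. This is a control-variate device, and it resembles the pooled standard of Pei et al. (2024). When $k$ is large, its cost is negligible.

**Procedure 2 (Centered EFG).** Let $r=\lceil k^{1/4}\rceil$ and $m=\lceil k^{1/2}\rceil$.

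1. Take the first $m$ observations of any $r$ alternatives. Let $H_n$ be the average of their $n$th observations.
2. Run Procedure 1 with budget $B-rm$ on the centered observations $X_{i,n}-H_n$, reusing stored observations where available.
3. If some alternative reaches $m$ observations in Step 2, stop and select it. Otherwise select the final leader.

**Theorem 4.** *Under full CRN, for every $n_0\ge1$ and $c>n_0$, Procedure 2 satisfies $\liminf_{k\to\infty}\mathrm{PCS}\ge\tilde P_0(n_0,c)$. Here $\tilde P_0$ is the limit in Theorem 1 for independent alternatives with variance $(1-\rho)\sigma^2$.*

By Theorem 2, Procedure 2 needs at most $(2+o(1))(1-\rho)\sigma^2\log(1/\alpha)/(g\gamma^2)$ observations per alternative as $\alpha\to0$. Centering therefore divides the asymptotic budget by at least $(1+(g-1)\rho)/(1-\rho)$. This factor is $9$ in the example of Section 4.

## 7. Concluding Remarks

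Positive correlation helps procedures that compare alternatives on the same replications. Greedy procedures instead compare, in effect, a running average with a level set by the population of inferior alternatives. In the model studied here, this turns CRN into a cost unless the common noise is subtracted first.

Three questions remain. The first is whether $a(\rho)$ has a closed form. The second is what happens when $\rho\to1$ jointly with $k\to\infty$. The third is how to center when alternatives respond to the common stream with unequal and unknown strengths.

---

# E-Companion

By rescaling, we take $\sigma=1$ throughout.

## EC.1. Standard Facts

**(F1)** (Siegmund 1985, Corollaries 8.39 and 8.44; Li et al. 2023, Lemma 2.) For $y>0$, let $C(y)=\exp\big(\sum_{n\ge1}n^{-1}\Phi(-y\sqrt n)\big)$, where $\Phi$ is the standard normal distribution function. Then
$$\mathrm E\inf\{n\ge1:\bar Z(n)<y\}=C(y),\qquad \Pr\{\min_{n\ge1}\bar Z(n)>-y\}=1/C(y).$$

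**(F2)** (Revuz and Yor 1999.) Let $b$ be a standard Brownian motion, and let $u,v>0$.

- The probability that $b(t)<-u-vt$ for some $t\ge0$ is $e^{-2uv}$.
- A Brownian bridge of length $l$ falls more than $u$ below its chord with probability $e^{-2u^2/l}$.
- The sequence $(\sqrt{n_0}\,\bar Z(n))_{n\ge n_0}$ has the law of $(b(n_0/n))_{n\ge n_0}$.
- The law of $R$ on $[1,T]$ has density $2b(1)b(T)\mathbf 1\{b>0\text{ on }[1,T]\}$ with respect to that of $b$.

**(F3)** (Ledoux 2001, Theorem 7.1.) Let $\Xi$ be the almost surely finite supremum of a separable centered Gaussian process with variances at most $v$. Then $\mathrm E\,\Xi<\infty$ and $\Pr\{\Xi\ge\mathrm E\,\Xi+u\}\le e^{-u^2/(2v)}$ for $u>0$.

**(F4)** (Caffarelli 2000.) A standard normal vector conditioned on a convex set of positive measure is distributed as a 1-Lipschitz image of a standard normal vector. Hence a $\beta$-Lipschitz function of it deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2\beta^2)}$.

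**(F5)** (Bakry et al. 2014, Theorem 5.2.1, for the Ornstein–Uhlenbeck semigroup.) Let $Z$ be a nondegenerate centered normal vector independent of $U$, and let $\theta\in[0,1]$. The relative entropy of $\sqrt\theta\,U+\sqrt{1-\theta}\,Z$ with respect to $Z$ is at most $\theta$ times that of $U$.

**(F6)** (Kolmogorov–Rogozin inequality; Petrov 1995.) Consider a sum of independent integer-valued variables. If at least $m$ of them have no atom larger than $1-\eta$, then every atom of the sum is at most an absolute constant times $(m\eta)^{-1/2}$.

## EC.2. Technical Supplements for Section 3

### EC.2.1. Proof of Lemma 1

Let $y\le1$. For $n\le y^{-2}$, use $|\Phi(-y\sqrt n)-1/2|\le y\sqrt n$. For $n>y^{-2}$, use $n^{-1}\Phi(-y\sqrt n)\le y^2e^{-ny^2/2}$. Summing gives $\log C(y)=\log(1/y)+O(1)$. Hence $1/(\kappa y)\le C(y)\le\kappa/y$ for an absolute constant $\kappa\ge1$.

Inspecting the running average only at multiples of $n_0$ and applying (F1) gives
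$$p(y)\le1/C(y),\qquad \mathrm E\,N_i(y/\sqrt{n_0})\le n_0C(y).$$
By (F2), $p(y)\ge\Pr\{\min_{[0,1]}b>-y\}=2\Phi(y)-1\ge y/2$.

The constraints defining $p(y)$ are jointly linear in $y$ and the observations. Marginals of log-concave functions are log-concave (Prékopa 1973), so $p$ is a pointwise limit of log-concave functions. Since $(1-\varepsilon)y=2\varepsilon(y/2)+(1-2\varepsilon)y$, we obtain
$$\frac{p((1-\varepsilon)y)}{p(y)}\ge\left(\frac{p(y/2)}{p(y)}\right)^{2\varepsilon}\ge(4\kappa)^{-2\varepsilon}.\qquad\square$$

### EC.2.2. Proof of Theorem 1

Define the problems for all $k$ on one probability space. Because $\rho<1$, all the values $\bar X_i(n)$ are almost surely distinct.

*A pathwise identity.* Suppose that alternative $i$ is the final leader and has $n_i$ observations. Let $y=\min_{n_0\le n\le n_i}\bar X_i(n)$.

Alternative $i$ was the leader at some moment when its average was $y$. So every $j\ne i$ has at least $N_j(y)$ observations. The average of $i$ has never been below $y$, so no $j\neq i$ was sampled after falling below $y$. Hence
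$$B=n_i+\sum_{j\ne i}N_j(y).\tag{EC.1}$$

*Two almost sure facts.* Let $y=\bar X_i(n)$ for some $i\le g$ and $n\ge n_0$. Given $W$ and the observations of the best alternatives, the variables $N_j(y)$, $j>g$, are independent and identically distributed. Therefore
$$\frac1k\sum_{g<j\le k}N_j(y)\to C_W(y)\quad\text{a.s.},\tag{EC.2}$$
where the limit may be infinite.

Next, $C_W$ is nonincreasing. It is strictly decreasing where it is finite, because $\Pr\{x\le\bar X_{g+1}(n_0)<x'\mid W\}>0$ for $x<x'$. So it takes the value $c$ at most once. Given $W$, the variable $y$ has a density, and hence $C_W(y)\ne c$ almost surely.

Both facts hold simultaneously for the countably many such $y$, one of which is $M$.

*Case $C_W(M)<c$.* Let the best alternative $i$ attain $M$ at sample size $n^*$. Its average is never below $M$, so each $j\ne i$ receives at most $N_j(M)$ observations. These numbers are finite for the other best alternatives. By (EC.2), alternative $i$ receives more than $n^*$ observations for all large $k$.

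It was therefore the leader when its average was $M$. All other averages were then below $M$, so it remains the leader until the end.

*Case $C_W(M)>c$.* Suppose that a best alternative $i$ is the final leader. The level $y$ in (EC.1) belongs to the set of successive minima of the best alternatives. This set is finite and does not depend on $k$.

If $C_W(y)>c$, then by (EC.2) the right side of (EC.1) exceeds $B$ for large $k$. If $C_W(y)<c$, then $y>M$. In that case $n_i<N_i(y)$, and $N_j(y)<\infty$ for all $j\le g$. The right side of (EC.1) is then less than $B$ for large $k$. So the selection is incorrect for all large $k$.

The indicator of correct selection thus converges almost surely to $\mathbf 1\{C_W(M)<c\}$. Bounded convergence completes the proof. $\square$

### EC.2.3. Proof of Corollary 1

For $x>0$, Lemma 1 and monotonicity give $\mathrm E\,C_W(x)<\infty$.

For $x<0$ and $i>g$, the variable
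$$J=\inf_{n\ge n_0}\Big(\sum_{j\le n}(X_{i,j}-x)-\sqrt{1-\rho}\,Z_{i,1}\Big)$$
is almost surely finite and does not involve $Z_{i,1}$. Since $N_i(x)=\infty$ whenever $\sqrt{1-\rho}\,Z_{i,1}\ge-J$, we have $\Pr\{N_i(x)=\infty\mid W\}>0$ almost surely. By monotonicity, almost surely,
$$C_W(x)<\infty\text{ for all }x>0,\qquad C_W(x)=\infty\text{ for all }x<0.\tag{EC.3}$$

As $M\ne0$ almost surely, the ceiling is $\Pr\{M>0\}$. The stated formula follows because $M_1,\dots,M_g$ are independent and identically distributed given $W$.

Finally, $\mathrm E\,q(W)=p(\delta)$. If $\rho>0$, then $\Pr\{M_1>0\mid W_1\}$ tends to $0$ as $W_1\to-\infty$ and to $1$ as $W_1\to\infty$. So $q(W)$ is not constant, and Jensen's inequality is strict for $g\ge2$. $\square$

## EC.3. Technical Supplements for Section 4

**Proof of Theorem 2.** Put $v=\rho+(1-\rho)/g$. The claimed limit is $2v/\gamma^2$.

*Lower bound, for both designs.* Let $\xi\in\mathbb R^g$ be a centered normal vector with unit variances and common correlation $\rho$. By Corollary 1 and $n_0<c$,
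$$1-P_\rho(n_0,c)\ge\Pr\{\bar X_i(n_0)<0\text{ for all }i\le g\}\ge\Pr\{\xi_i<-\gamma\sqrt c\text{ for all }i\le g\}.$$
The covariance matrix $\Sigma$ of $\xi$ satisfies $\mathbf 1^\top\Sigma^{-1}\mathbf 1=1/v$. Integrating the density over the unit cube with upper corner $-\gamma\sqrt c\,\mathbf 1$ bounds the last probability below by $\exp(-\gamma^2c/(2v)-O(\sqrt c))$ for $c\ge1$. Hence $c_\rho(\alpha)\ge(2v/\gamma^2-o(1))\log(1/\alpha)$.

*Upper bound, for full CRN.* Fix $\varepsilon\in(0,\gamma)$, and let $U=\sqrt\rho\,\sup_{n\ge n_0}\bar W(n)$. For all sufficiently large $n_0$ and all $x\ge U+\varepsilon$,
$$C_W(x)\le n_0+\sum_{n\ge n_0}\Pr\{\sqrt{1-\rho}\,\bar Z(n)\ge\varepsilon\}\le n_0+\sum_{n\ge n_0}e^{-n\varepsilon^2/2}<n_0+1.$$
Thus $1-P_\rho(n_0,n_0+1)\le\Pr\{M<U+\varepsilon\}$. A maximum is at least an average, so
$$M\ge\gamma+\sqrt\rho\inf_{n\ge n_0}\bar W(n)+\frac{\sqrt{1-\rho}}g\sum_{i\le g}\inf_{n\ge n_0}\bar Z_i(n).$$
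By (F2) and symmetry, $\Pr\{M<U+\varepsilon\}\le\Pr\{\Xi\ge(\gamma-\varepsilon)\sqrt{n_0}\}$, where
$$\Xi=\sup_{t,t',t_1,\dots,t_g\in[0,1]}\Big[\sqrt\rho\,\big(b_0(t)-b_0(t')\big)+\frac{\sqrt{1-\rho}}g\sum_{i\le g}b_i(t_i)\Big]$$
and $b_0,\dots,b_g$ are independent Brownian motions. The variances of this process are at most $v$. By (F3),
$$1-P_\rho(n_0,n_0+1)\le\exp\Big(-\frac{(\gamma-\varepsilon)^2n_0}{2v}+O(\sqrt{n_0})\Big).$$
Letting $\alpha\to0$ and then $\varepsilon\to0$ gives the upper bound. $\square$

## EC.4. Technical Supplements for Section 5

### EC.4.1. Proof of Proposition 1

By (F2) and scaling,
$$D_1(T)=\mathrm E\log\big(2R(1)R(T)\big)=D_1(1)+\tfrac12\log T<\infty .$$
Relative entropy on path space is the supremum over finite-dimensional marginals. So (F5) gives
$$D_\rho(T)\le(\rho/\rho')\,D_{\rho'}(T),\qquad 0\le\rho<\rho'\le1.\tag{EC.4}$$

*Existence.* Let $\Delta_\rho(T)=D_\rho(T)-D_\rho(1)\ge0$. By the chain rule, $D_\rho(TT')-D_\rho(T)$ is the expected relative entropy of $Y_\rho$ on $[T,TT']$, given its path on $[1,T]$, with respect to Brownian motion started at $Y_\rho(T)$.

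By convexity, conditioning only on $Y_\rho(T)$ cannot increase this quantity. By scaling, it then becomes $\Delta_\rho(T')$. Hence $\Delta_\rho(TT')\ge\Delta_\rho(T)+\Delta_\rho(T')$, and Fekete's lemma gives
$$h(\rho):=\lim_{T\to\infty}\frac{D_\rho(T)}{\log T}=\sup_{T>1}\frac{\Delta_\rho(T)}{\log T}.$$

*Bounds.* Taking $\rho'=1$ in (EC.4) gives $h(\rho)\le\rho/2$. Next, $\mathrm E\,R(t)=\sqrt{8t/\pi}$, so $\mathrm E\,Y_\rho(t)$ has derivative $u(t)=\sqrt{2\rho/(\pi t)}$. The variational inequality for relative entropy gives
$$D_\rho(T)\ge\mathrm E\int_1^Tu\,dY_\rho-\log\mathrm E\exp\int_1^Tu\,db=\frac12\int_1^Tu^2\,dt=\frac\rho\pi\log T,$$
where the integrals are defined pathwise by parts. Thus $h(\rho)\ge\rho/\pi$.

*Monotonicity and the limit.* By (EC.4), the positive function $h(\rho)/\rho$ is nondecreasing, so $h$ is strictly increasing.

As $\rho\to1$, $Y_\rho$ converges in law to $R$. Lower semicontinuity gives $\liminf D_\rho(T)\ge D_1(T)$, while $D_\rho(1)\le D_1(1)$. For any fixed $T>1$ it follows that $\liminf_{\rho\to1}h(\rho)\ge\Delta_1(T)/\log T=1/2$. Since $a=1+2h$, the proof is complete. $\square$

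### EC.4.2. A Lipschitz Estimate

We use the following standard property of Gaussian measure twice.

**Lemma EC.1.** *Let $Z$ be a standard normal vector in $\mathbb R^d$, and let $E$ be a Borel set of positive measure. Then $x\mapsto\sqrt{2\log(1/\Pr\{Z+x\in E\})}$ is 1-Lipschitz.*

*Proof.* Let $F(x)=\Pr\{Z+x\in E\}$. Either $F\equiv1$, and there is nothing to prove, or $0<F<1$ everywhere. The gradient of $\log F$ is $e=\mathrm E[Z\mid Z+x\in E]$. By Jensen's inequality,
$$\exp(|e|^2)\le\mathrm E[\exp(e\cdot Z)\mid Z+x\in E]\le\exp(|e|^2/2)/F(x).$$
So $|e|\le\sqrt{2\log(1/F)}$, which says that the gradient of $\sqrt{2\log(1/F)}$ has norm at most one. $\square$

### EC.4.3. Proof of Lemma 2

If $\rho=0$, then $L=1$ and $a(0)=1$. So let $\rho>0$, and put
$$\beta=\sqrt{\rho/(1-\rho)},\qquad K=\log(1/\delta).$$
We compare both the event $A$ and the Bessel process with a single convex event $G$. All estimates below are for small $\delta$ and are uniform in $n_0$.

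**Step 1: Embedding.** Take independent Brownian motions $w$ and $z$. Let $W_n$ and $Z_{1,n}$ be $\sqrt{n_0}$ times their increments over $[(n-1)/n_0,\,n/n_0]$. Then $S=\sqrt\rho\,w+\sqrt{1-\rho}\,z$ is a standard Brownian motion, and
$$A=\{S(t)>-\delta t\text{ for all }t=n/n_0\ge1\},\qquad L=\Pr\{A\mid w\}/\Pr\{A\}.$$
Define
$$G=\{S(t)\ge-K-2\delta t\text{ for all }t\ge0\},\qquad L_G=\Pr\{G\mid w\}/\Pr\{G\}.$$
By (F2), $\Pr\{G\}=1-e^{-4K\delta}\in[\delta,4K\delta]$.

**Step 2: Concentration given $G$.** Let $\psi=\sqrt{2\log(1/\Pr\{G\mid w\})}$. We claim that there is a number $m=m(\delta)\ge0$ such that
$$\Pr\{|\psi-m|>u\mid G\}\le2e^{-u^2/(2\beta^2)}\quad\text{for all }u>0.\tag{EC.5}$$

Let $G_j$ impose the constraint of $G$ only at the multiples of $2^{-j}$ in $(0,j]$, and define $\psi_j$ accordingly. In terms of the standardized increments of $(w,z)$ on this grid, $G_j$ is a convex set. By Lemma EC.1, $\psi_j$ is a $\beta$-Lipschitz function of the increments of $w$. So (F4) gives (EC.5) for $\psi_j$ and $G_j$, with some center $m_j\ge0$.

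As $j\to\infty$, we have $G_j\downarrow G$ and $\psi_j\uparrow\psi$ almost surely, and $\psi$ is almost surely finite on $G$. The sequence $m_j$ is therefore bounded. Passing to a convergent subsequence and applying Fatou's lemma proves (EC.5).

Moreover, $\Pr\{L_G<1/2\mid G\}=\mathrm E[L_G;L_G<1/2]\le1/2$. Combining this with (EC.5) at $u=2\beta$ gives
$$m\le\sqrt{2\log(2/\Pr\{G\})}+2\beta=O(\sqrt K).$$
Put $r_\delta=\log(1/\Pr\{G\})-m^2/2$. Since $\log L_G=\log(1/\Pr\{G\})-\psi^2/2$, we obtain
$$|\psi-m|\le K^{1/4}\quad\Longrightarrow\quad\log L_G=r_\delta+O(K^{3/4}).\tag{EC.6}$$

**Step 3: Transfer to other laws.** Let $f\ge0$ be a function of $S$ with mean one. Let $\nu$ be the probability measure with density $f$, and put $L_f=\mathrm E[f\mid w]$. Suppose that
$$\eta:=\nu(G^c)+\nu\big\{f\Pr\{G\}>K^2\big\}\to0.\tag{EC.7}$$
Then $\nu(E)\le\eta+K^2\Pr\{E\mid G\}$ for every event $E$. It follows that
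$$\begin{aligned}
\nu\{|\psi-m|>K^{1/4}\}&\le\eta+2K^2e^{-\sqrt K/(2\beta^2)},\\
\nu\{L_f>K^3L_G\}&\le\eta+K^2\,\mathrm E[L_G;\,L_G<L_f/K^3]\le\eta+1/K.
\end{aligned}$$
In the other direction,
$$\nu\{L_f<L_G/K\}=\mathrm E[L_f;\,L_f<L_G/K]\le1/K.$$
All three bounds tend to zero. By (EC.6),
$$(\log L_f-r_\delta)/K\to0\quad\text{in }\nu\text{-probability}.\tag{EC.8}$$

**Step 4: The survival event.** Take $f=\mathbf 1_A/p(\delta)$, so that $\nu=\Pr\{\cdot\mid A\}$ and $L_f=L$. By Lemma 1, $f\Pr\{G\}\le8K\le K^2$.

Consider the bridges of $S$ on $[0,1]$ and on the grid intervals of length $1/n_0$ after time $1$. They are independent of $A$. On $A$, their chords lie on or above the line $-\delta t$. So (F2) gives
$$\nu(G^c)\le e^{-2K^2}+\sum_{j\ge1}n_0e^{-2n_0(K+\delta j)^2}\le\sum_{j\ge0}e^{-2(K+\delta j)^2}\le e^{-2K^2}(1+1/\delta)\to0 .$$
The second inequality uses $ne^{-nx}\le e^{-x}$ for $n\ge1$ and $x\ge1$. Thus (EC.7) holds, and $(\log L-r_\delta)/K\to0$ in probability given $A$.

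**Step 5: Identifying $r_\delta$.** Take $T=K/\delta^2$ and $f=2S(1)S(T)\mathbf 1\{S>0\text{ on }[1,T]\}$. Under $\nu$, the process $S$ is a Brownian bridge to $S(1)>0$ on $[0,1]$. It has the law of $R$ on $[1,T]$, and it has Brownian increments afterwards.

By (F2), $\nu(G^c)\le e^{-2K^2}+e^{-8\delta^2T}\to0$. Also,
$$f\Pr\{G\}\le8K^{3/2}\,S(1)S(T)/\sqrt T,$$
and $S(1)S(T)/\sqrt T$ is tight under $\nu$. So (EC.7) holds, and hence so does (EC.8).

Write $w=\sqrt\rho\,S+\sqrt{1-\rho}\,S'$, where $S'=\sqrt{1-\rho}\,w-\sqrt\rho\,z$ is a Brownian motion independent of $S$. Under $\nu$, the restriction of $w$ to $[1,T]$ therefore has the law of $Y_\rho$. Since $L_f$ depends only on that restriction, $\mathrm E_\nu\log L_f=D_\rho(T)$.

For $u>0$ we have
$$\nu\{\log L_f<-u\}\le e^{-u},\qquad\nu\{\log L_f>u\}\le e^{-u}\,\mathrm E f^2\le4(T+2)e^{-u}.$$
Since $\log T\sim2K$, the variables $(\log L_f)/K$ have bounded second moments under $\nu$. By (EC.8), $r_\delta/K$ is then bounded, and we may take expectations in (EC.8). This gives
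$$\frac{r_\delta}K=\frac{D_\rho(T)}K+o(1)\to a(\rho)-1.$$
Together with Step 4, this proves the lemma. $\square$

### EC.4.4. Proof of Theorem 3

By Theorem 1 and (EC.3), the ratio in the theorem equals $\Pr\{C_W(M)<n_0\delta^{-s}\mid A\}$. With $K=\log(1/\delta)$, it suffices to show that
$$K^{-1}\log\big(C_W(M)/n_0\big)\to a(\rho)\quad\text{in probability given }A.$$

*Upper bound.* Fix $\varepsilon\in(0,1/2]$. By Lemma 1, $\Pr\{M>\varepsilon\gamma\mid A\}\ge(4\kappa)^{-2\varepsilon}$. On that event, $C_W(M)\le C_W(\varepsilon\gamma)$. Because $L$ is the density of $W$ given $A$,
$$\mathrm E\big[C_W(\varepsilon\gamma)/L\mid A\big]\le\mathrm E\,C_W(\varepsilon\gamma)\le\frac{\kappa n_0}{\varepsilon\delta}.$$
By Markov's inequality,
$$\Pr\left\{\frac{C_W(M)}{n_0}\le\frac{\kappa L}{\varepsilon^2\delta}\,\Big|\,A\right\}\ge(4\kappa)^{-2\varepsilon}-\varepsilon .$$
The right side tends to one as $\varepsilon\to0$. Lemma 2 now gives the upper bound.

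*Lower bound.* Let $n=\lceil\gamma^{-2}\rceil$. For $\delta\le1$ we have $n\ge n_0/\delta^2\ge n_0$ and $\gamma^2n\le2$. For an inferior alternative $i$, put
$$q_\pm=\Pr\{\bar X_i(j)\ge\pm\gamma\text{ for all }n_0\le j\le n\mid W\}.$$
Since $M<\gamma$, we have $C_W(M)\ge C_W(\gamma)\ge nq_+$. Given $W$, the process $\bar X_i+\gamma$ has the law of $\bar X_1$, so $q_-\ge q(W)$.

The two events differ by a shift of $(Z_{i,1},\dots,Z_{i,n})$. Its length is $2\gamma\sqrt{n/(1-\rho)}\le3/\sqrt{1-\rho}$. Lemma EC.1 yields
$$\log q_+\ge-\frac12\Big(\sqrt{2\log(1/q(W))}+\frac3{\sqrt{1-\rho}}\Big)^2 .$$
Since $q(W)=p(\delta)L$, Lemmas 1 and 2 give $K^{-1}\log q(W)\to a(\rho)-2$ in probability given $A$. Therefore
$$K^{-1}\log\big(C_W(M)/n_0\big)\ge2+K^{-1}\log q_+\ge a(\rho)-o_P(1).\qquad\square$$

### EC.4.5. Proof of Corollary 2

Choose $\lambda>0$ with $e^{-\lambda/4}\le\varepsilon$. For small $\delta$, let $g=\lceil\lambda/\delta\rceil$ and $c=2\kappa n_0/\delta+1$.

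If $\rho=0$, Lemma 1 gives $C_W(\gamma/2)<c$. Hence
$$P_0(n_0,c)\ge\Pr\{M>\gamma/2\}=1-\big(1-p(\delta/2)\big)^g\ge1-e^{-\lambda/4}\ge1-\varepsilon.$$

If $\rho>0$, Corollary 1 gives
$$P_\rho(n_0,\infty)\le\mathrm E\min\{1,\,g\,p(\delta)L\}\le\Pr\{L>2/\varepsilon\}+g\,p(\delta)\Pr\{L\le2/\varepsilon\mid A\}.$$
The first term is at most $\varepsilon/2$, because $\mathrm E\,L=1$. In the second, $g\,p(\delta)\le\kappa(\lambda+1)$. The conditional probability tends to zero by Lemma 2, because $a(\rho)>1$. Any sufficiently small $\delta$ therefore works. $\square$

### EC.4.6. Proof of Proposition 2

Let $n^*$ be the sample size at which alternative 1 attains $M$. The law of $(M,n^*)$ does not depend on $k$ or $\Sigma_k$. Ties between alternative 1 and another alternative have probability zero, because the differences are normal with nonzero mean.

*(a)* Suppose that $M>\varepsilon\gamma$ and $n^*+\sum_{j>1}N_j(\varepsilon\gamma)<B$. Then the selection is correct, by the first case in the proof of Theorem 1. Markov's inequality gives
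$$\mathrm{PCS}\ge p\big((1-\varepsilon)\delta\big)-\Pr\{n^*>\sqrt k\}-\frac{k\,\mathrm E\,N_2(\varepsilon\gamma)}{B-\sqrt k}.$$
Let $k\to\infty$ and apply the estimates of Lemma 1.

*(b)* Choose $\tau\in(0,1)$ with $\Sigma_k\succeq\tau^2I$ for all $k$. Write $X_{j,n}=\mu_j+V_{j,n}+\tau Z_{j,n}$, where the $Z_{j,n}$ are independent standard normal variables, independent of $V$. Each single alternative then follows (2.1) with $\rho=1-\tau^2$.

Fix $\varepsilon>0$ and an integer $n_1$. Suppose that the selection is correct, $M<-\varepsilon$ and $n^*\le n_1$. The level $y$ in (EC.1) equals $\bar X_1(n)$ for some $n\le n_1$. If $y\ge-\varepsilon$, then alternative 1 has fewer than $n^*$ observations. So one of the following events occurs:
$$E_1=\Big\{\sum_{j>1}N_j(-\varepsilon)\le B\Big\},\qquad E_2=\bigcup_{n_0\le n\le n_1}\Big\{B-n_1\le\sum_{j>1}N_j(\bar X_1(n))\le B\Big\}.$$
We show that both have vanishing probability. Fix $\eta>0$.

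For $E_1$, let $e_j=\mathrm E[\min\{N_j(-\varepsilon),m\}\mid V]$. Its law does not depend on $j$ or $k$. By (EC.3), we may choose $m$ so that $\Pr\{e_j<4c\}\le\eta$.

By Markov's inequality, with probability at least $1-2\eta$, at least half of the $e_j$ are at least $4c$. Their sum is then at least $2c(k-1)$. The truncated crossing times are bounded and independent given $V$. So Chebyshev's inequality gives $\limsup_k\Pr\{E_1\}\le2\eta$.

For $E_2$, fix $n$ and condition on $V$ and the observations of alternative 1. The variables $\min\{N_j(\bar X_1(n)),B+1\}$ are then independent. The $j$th equals $n_0$ with probability
$$\Phi\big(\sqrt{n_0}\,(\bar X_1(n)-\bar V_j(n_0))/\tau\big).$$
The arguments of $\Phi$ are tight uniformly in $j$ and $k$. So there is an $\eta'>0$ such that, with probability at least $1-2\eta$, at least half of these probabilities lie in $[\eta',1-\eta']$.

On that event, (F6) shows that the sum has conditional atoms of size $O(k^{-1/2})$. Hence $\limsup_k\Pr\{E_2\}\le2n_1\eta$.

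Since $\eta$ is arbitrary,
$$\limsup_{k\to\infty}\mathrm{PCS}\le\Pr\{M\ge-\varepsilon\}+\Pr\{n^*>n_1\}.$$
Let $n_1\to\infty$ and $\varepsilon\to0$. $\square$

## EC.5. Technical Supplements for Section 6

**Proof of Theorem 4.** Let $\tilde X_{i,n}=\mu_i+\sqrt{1-\rho}\,Z_{i,n}$. Define $\tilde M$, $\tilde N_i(x)$ and $\tilde C(x)=\mathrm E\,\tilde N_{g+1}(x)$ from these independent observations.

After $n\le m$ observations, the centered average of alternative $i$ is the running average of $\tilde X_i$ minus two terms. The first is the average mean of the reference alternatives, which affects no comparison. The second is
$$e(n)=\frac{\sqrt{1-\rho}}r\sum_{j\text{ in the reference set}}\bar Z_j(n).$$
The variable $e^*=\sup_{n\ge1}|e(n)|$ has the law of $\sqrt{(1-\rho)/r}\,\sup_{n\ge1}|\bar Z(n)|$. So it tends to zero in probability.

Let $x_c=\inf\{x:\tilde C(x)<c\}$, which is nonnegative by (EC.3), and fix $x>x_c$. By the law of large numbers and $\Pr\{\tilde N_i(x)\ge m\}\le e^{-(m-1)x^2/2}$, the following hold with probability tending to one:
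$$gm+\sum_{i>g}\tilde N_i(x)<B-rm,\qquad\max_{i>g}\tilde N_i(x)<m.$$

Suppose that they hold and that $\tilde M>x+2e^*$. Once an inferior alternative $i$ has $\tilde N_i(x)$ observations, its centered average is below every centered average of the best alternative that attains $\tilde M$. It is therefore never sampled again.

Consequently, the budget cannot run out before some alternative reaches $m$ observations, and that alternative is a best one. Hence $\liminf_k\mathrm{PCS}\ge\Pr\{\tilde M>x\}$.

Finally, let $x\downarrow x_c$. Since $\tilde M$ has no atoms, the bound tends to $\Pr\{\tilde C(\tilde M)<c\}=\tilde P_0(n_0,c)$. $\square$
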